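\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[headings]{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\CC}{\mathbb C}
\newcommand{\torus}[1][n]{\R^{#1}/\R\mathbf 1}
\newcommand{\dtr}{d_{\mathrm{tr}}}
\newcommand{\PP}{\mathsf P}

\title[The Limits of Exact Tropical Averaging]{The Limits of Exact Tropical Averaging:\\ P-completeness and number fields of Fr\'echet means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A tropical Fr\'echet mean minimizes the sum of the squared tropical distances to a sample. Ferry, Lin, Am\'endola, Monod and Yoshida showed that these means form a polytrope that can be computed exactly. They asked for uniqueness criteria and for extensions to exponents $q$ other than $2$. We establish limits in both directions. Deciding whether the mean is unique is $\PP$-complete, already for samples with entries in $\{0,1,2,3\}$. There are samples of $O(n)$ such points in $\torus$ for which uniqueness is gained and lost $2^{\Omega(n)}$ times as a single entry runs from $3$ to $6$. For this sample size the bound is optimal up to the constant in the exponent, and it gives unconditional lower bounds for algebraic uniqueness criteria. For integers $q\ge3$, we determine which numbers are coordinates of a unique tropical $q$-Fr\'echet mean of a rational sample of some dimension. For odd $q$ these are all real algebraic numbers. For even $q$ they are exactly the real algebraic numbers with no other real conjugate.
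\end{abstract}

\maketitle

\section{Introduction}

The usual way to average a sample in a metric space is to minimize the sum of the squared distances to its points. In Euclidean space the minimizer is unique and is given by a linear formula. For the tropical metric, which is used to compare phylogenetic trees, the minimizers form a polytope whose dimension depends on the data. It is natural to ask how much of the Euclidean simplicity survives.

Ferry, Lin, Am\'endola, Monod and Yoshida \cite{FLAMY} proved that this polytope is a polytrope. They showed that its inequalities can be read off in parallel once a single mean is known, and they gave an exponential-time algorithm that computes it in exact arithmetic. In their closing section they ask for criteria that predict whether the mean is unique. They also ask how their results extend to \emph{tropical $q$-Fr\'echet means}, where squares are replaced by $q$-th powers.

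The exponential running time can be avoided, because convex quadratic programs are solvable in polynomial time \cite{KTK}. Three further improvements suggest themselves: a parallel algorithm for the first mean, an explicit uniqueness criterion, and equally simple exact answers for other exponents. It is not obvious what could obstruct them. The objective function involves only differences of coordinates, all sample points have the same weight, and a sample with bounded integer entries offers no large numbers with which to encode a computation.

Our first contribution concerns $q=2$. We prove that deciding uniqueness is $\PP$-complete for samples contained in $\{0,1,2,3\}^n$, and that computing one exact mean of such a sample is $\PP$-hard (Theorem~\ref{thm:P}). Neither task has an efficient parallel algorithm unless $\PP=\mathsf{NC}$. The same construction gives samples of $O(n)$ points for which uniqueness changes $2^{\Omega(n)}$ times while one entry moves, and we prove a matching upper bound of $2^{O(n)}$ (Theorem~\ref{thm:changes}). It follows, with no complexity assumption, that a uniqueness criterion made of polynomial sign conditions has exponential total degree. These bounds concern exact answers and do not obstruct approximation.

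Our second contribution concerns integers $q\ge3$. For $q=2$, a rational sample has a polytrope of means with rational vertices. For $q\ge 3$ we determine exactly which numbers occur as coordinates of vertices when the dimension is unrestricted (Theorem~\ref{thm:fields}). The answer depends only on the parity of $q$. For odd $q$, every real algebraic number occurs. For even $q$, a real algebraic number occurs if and only if it is the only real root of its minimal polynomial. Each admissible number of degree $\delta$ is realized by a unique mean in dimension $O(q\delta)$.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:encode} shows how a sample with small entries can simulate a circuit, and Section~\ref{sec:unique} derives the lower bounds. Section~\ref{sec:fields} treats higher exponents and is independent of Sections~\ref{sec:encode} and~\ref{sec:unique}. Section~\ref{sec:discussion} lists open questions. We first review earlier work.

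\subsection{Related Work}

Talbut, McCormack and Monod \cite{TMM} determine the smallest sample size at which a random tropical Fr\'echet mean is unique with positive probability, and they compute exact means with Wolfe's algorithm. We know of no earlier complexity lower bound for tropical Fr\'echet means.

The case $q=1$ gives the tropical Fermat--Weber points studied by Lin and Yoshida \cite{LY}. Sabol, Barnhill, Yoshida and Miura \cite{SBYM} compute them by a linear minimum-cost flow, following the transportation approach of Com\u{a}neci and Joswig \cite{CJ} to the asymmetric case. Linear flow problems are $\PP$-complete \cite{GSS} and can have exponentially many parametric breakpoints \cite{Zadeh,Carstensen}, but both facts depend on large numbers. With small integer data, these problems have fast randomized parallel algorithms \cite{KUW} and few breakpoints. Klimm and Warode \cite{KW} obtain exponentially many breakpoints for quadratic flows, again with coefficients of exponentially different sizes. Our lower bounds hold for bounded entries, so they have no counterpart for $q=1$.

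The simulation in Section~\ref{sec:encode} builds on an idea from analog computing. Scellier and Mishra \cite{SM} approximate ReLU neural networks by resistors and diodes, doubling each unit to obtain negative weights and making the feedback between layers weak. Their conductances scale exponentially with the depth, and their circuits contain amplifiers. We have neither at our disposal, so we let the signal decay and measure it against a reference that decays with it. Iterating a tent map is a standard source of oscillation \cite{Telgarsky}. Deriving parallel lower bounds from parametric ones is due to Mulmuley \cite{Mulmuley}.

On the algebraic side, Bajaj \cite{Bajaj} showed that Euclidean Fermat--Weber points need not be expressible by radicals. Xiao and Yang \cite{XY} show that every real number field is generated by the maximum of a rational cubic on a simplex. Like them, we work with all embeddings of a field at once and then approximate by rational data. Our objective functions are much more restricted, and we control them with the self-stress argument of Roth and Whiteley \cite{RW} for tensegrity frameworks. The rigidity equations that arise resemble those of Kitson and Power \cite{KP} for $\ell_q$ norms.

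\section{Tropical Fr\'echet Mean Polytropes}\label{sec:prelim}

The \emph{tropical metric} on $\torus$ is
\[
\dtr(x,p)=\max_i\,(x_i-p_i)-\min_i\,(x_i-p_i).
\]
The \emph{coordinates} of a point $x\in\torus$ are the differences $x_i-x_j$, and $x$ is \emph{rational} if they are all rational. We write $t_+=\max\{t,0\}$, entrywise for vectors, and $\|\cdot\|$ for the maximum norm.

A \emph{sample} is a finite nonempty set $P=\{p^{(1)},\dots,p^{(m)}\}\subset\torus$. Its \emph{tropical $q$-Fr\'echet means} are the minimizers of the convex function
\[
c_q(x)=\sum_{\nu=1}^m\dtr(x,p^{(\nu)})^q,\qquad q\ge1.
\]
They form a nonempty compact convex set $\overline P_q$. When $q=2$ we omit it from the notation. The following description is proved for $q=2$ in \cite[Sections 3 and 4]{FLAMY}, and the same argument works for every $q>1$.

\begin{lemma}\label{lem:radii}
Let $q>1$. The distance $d_\nu=\dtr(x,p^{(\nu)})$ is the same for all $x\in\overline P_q$, and
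\begin{equation}\label{eq:facets}
\overline P_q=\Bigl\{x \Bigm| x_i-x_j\ge\max_\nu\bigl(p^{(\nu)}_i-p^{(\nu)}_j-d_\nu\bigr)\text{ for all }i\ne j\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
The distance to a point is convex, and $t^q$ is increasing and strictly convex for $t\ge0$. If two means had different distance vectors, their midpoint would therefore have a smaller value of $c_q$. The right side of \eqref{eq:facets} consists of the points within distance $d_\nu$ of $p^{(\nu)}$ for every $\nu$, and all of these are minimizers.
\end{proof}

\section{Encoding Circuits in a Sample}\label{sec:encode}

In this section $q=2$. We describe a quadratic program whose solution propagates from layer to layer, realize it by a sample, and then make it evaluate a circuit.

\subsection{Layered Networks}

\begin{definition}
A \emph{layered network} consists of
\begin{itemize}
\item a finite set of nodes $V=V_0\sqcup\dots\sqcup V_D$ with $D\ge1$, and an output node $o\in V_D$;
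\item a symmetric integer matrix $A=(a_{uv})$ with $a_{uv}=0$ unless $u$ and $v$ lie in consecutive layers;
\item integers $W\ge1$ and $K\ge8W$ with $\sum_u|a_{uv}|\le W$ for every $v$.
\end{itemize}
Given an input $\theta\in[0,3]^{V_0}$, put $b_v=(3+\theta_v)/2$ for $v\in V_0$ and $b_v=0$ otherwise. The \emph{state} is the minimizer over $\R_{\ge0}^V$ of
\[
E(y)=\tfrac12\,y^{\top}(KI-A)y-b^{\top}y .
\]
\end{definition}

The matrix $KI-A$ is positive definite, so the state is unique and depends continuously on $\theta$. Write $y^k$ for the restriction of a vector $y$ to $V_k$, and $A_k$ for the block of $A$ with rows $V_k$ and columns $V_{k-1}$. Although $A$ is symmetric, each layer is almost determined by the previous one.

\begin{lemma}\label{lem:state}
Let $y$ be the state, $\lambda=\nabla E(y)$ and $\varepsilon=8W^3/K^2$.
\begin{enumerate}
\item[(i)] We have $\|y\|<\frac12$. For every $v$ we have $0\le\lambda_v\le\frac12$ and $\lambda_vy_v=0$.
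\item[(ii)] There are vectors $e^k$ with $\|e^0\|\le\varepsilon$ and $\|e^k\|\le\varepsilon\|y^{k-1}\|$ for $k\ge1$, such that
\[
Ky^0=(b^0+e^0)_+,\qquad Ky^k=(A_ky^{k-1}+e^k)_+\quad(1\le k\le D).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The optimality conditions are $\lambda\ge0$ and $\lambda_vy_v=0$, which give $Ky=(Ay+b)_+$. Hence
\[
\|y\|\le\frac3{K-W}\le\min\Bigl\{\frac3{7W},\frac4K\Bigr\}.
\]
If $\lambda_v>0$, then $y_v=0$ and $\lambda_v\le-(Ay)_v\le W\|y\|$. This proves (i).

Put $r_k=\|y^k\|$ and $r_{D+1}=0$. For $1\le k\le D$ we have $Kr_k\le W(r_{k-1}+r_{k+1})$. If $r_{k+1}\le r_k$, this gives
\[
r_k\le(2W/K)\,r_{k-1}\le r_{k-1}.
\]
By downward induction, these inequalities hold for all $k\ge1$. Take $e^k=A_{k+1}^{\top}y^{k+1}$ for $k<D$ and $e^D=0$. Then $\|e^k\|\le Wr_{k+1}$. This is at most $4W^3K^{-2}r_{k-1}$ for $k\ge1$, and at most $8W^2K^{-2}$ for $k=0$.
\end{proof}

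\subsection{From Networks to Samples}

Let $I$ be a set of one or two indices, let $j\notin I$, and let $\theta\ge0$. A point $p\in\R^n$ has \emph{shape} $(I,j)$ and \emph{offset} $\theta$ if
\[
p_i=0\ \text{ for } i\in I,\qquad p_j=3+\theta,\qquad p_l\in\{1,2\}\ \text{ otherwise}.
\]
Let $U=\{x\mid\dtr(x,0)\le1\}$. For $x\in U$, the largest entry of $x-p$ is attained in $I$ and the smallest at $j$. Therefore
\begin{equation}\label{eq:local}
\dtr(x,p)=3+\theta+\max_{i\in I}x_i-x_j\qquad\text{for } x\in U.
\end{equation}
We use two kinds of pairs of points, all with offset $0$.

A \emph{resistor} between $i$ and $j$ consists of points of shapes $(\{i\},j)$ and $(\{j\},i)$. The squares of the right sides of \eqref{eq:local} add up to $18+2(x_i-x_j)^2$.

A \emph{diode for $x_i\le x_j$} uses a private index $h$ and consists of points of shapes $(\{i,j\},h)$ and $(\{h\},j)$. The two right sides of \eqref{eq:local} add up to $6+(x_i-x_j)_+$, so
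\begin{equation}\label{eq:diode}
(3+\max\{x_i,x_j\}-x_h)^2+(3+x_h-x_j)^2\ \ge\ 18+6(x_i-x_j)_+ .
\end{equation}
The left side equals $18$ if and only if $x_i\le x_j$ and $x_h=x_j$.

\begin{proposition}\label{prop:sample}
For every layered network and input $\theta$, there is a sample $P$ with $n=O(|V|+\log K)$ and $m=O(Kn)$ that has the following properties.
\begin{enumerate}
\item[(i)] For each $v\in V_0$, one entry of one point equals $3+\theta_v$. All other entries lie in $\{0,1,2,3\}$ and do not depend on $\theta$.
\item[(ii)] Let $y$ be the state. Then $\overline P$ is a point if $y_o=0$ and a segment if $y_o>0$. A fixed coordinate of every mean equals $y_o$.
\end{enumerate}
\end{proposition}

\begin{proof}
After adding isolated nodes to $V_D$, we may assume $K\le2^{|V|}$. We use two indices $0$ and $z$, two indices $v^+$ and $v^-$ for each $v\in V$, and the private indices of the diodes. The sample consists of the following points.
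\begin{enumerate}
\item[(a)] For each pair $\{u,v\}$ with $a_{uv}>0$, take $a_{uv}$ resistors between $u^+,v^+$ and as many between $u^-,v^-$. If $a_{uv}<0$, take $|a_{uv}|$ resistors between $u^+,v^-$ and as many between $u^-,v^+$.
\item[(b)] For each $v\in V_0$, take one point of shape $(\{v^-\},v^+)$ and offset $\theta_v$.
\item[(c)] Between $0$ and each of $v^+,v^-$, take $K-\sum_u|a_{uv}|$ resistors if $v\notin V_0$, and one fewer if $v\in V_0$.
\item[(d)] Take diodes for $x_{v^-}\le x_0$ and $x_0\le x_{v^+}$ for every $v$, and diodes for $x_0\le x_z$ and $x_z\le x_{o^+}$.
\end{enumerate}
Thus $n=4|V|+4$. No shape is used more than $K\le2^{n-3}$ times, so the free entries can be chosen to make all points distinct. Property (i) is clear.

Normalize $x_0=0$. Let $\hat c$ be the sum of the squared right sides of \eqref{eq:local}, so that $\hat c=c$ on $U$. Let $R$ be the part of $\hat c$ that comes from (a), (b) and (c). It is a quadratic function of the variables $x_{v^\pm}$, and it is strictly convex because of (c). If we substitute $x_{v^\pm}=\pm\eta_v$, the three parts contribute, up to constants,
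\[
\sum_{\{u,v\}}\bigl(4|a_{uv}|(\eta_u^2+\eta_v^2)-8a_{uv}\eta_u\eta_v\bigr),\quad
\sum_{v\in V_0}(4\eta_v^2-8b_v\eta_v),\quad
4\sum_v\Bigl(K-\sum_u|a_{uv}|-1_{v\in V_0}\Bigr)\eta_v^2 .
\]
Their sum is $8E(\eta)$.

Let $x^*$ be given by $x^*_{v^\pm}=\pm y_v$. The involution that sends every pair $(x_{v^+},x_{v^-})$ to $(-x_{v^-},-x_{v^+})$ preserves $R$ and fixes $x^*$. Hence $\partial R/\partial x_{v^\pm}=\pm4\lambda_v$ at $x^*$. Since $\lambda_vy_v=0$, we obtain
\[
R(x)\ \ge\ R(x^*)+4\sum_v\lambda_v(x_{v^+}-x_{v^-}),
\]
with equality only if $x_{v^\pm}=\pm y_v$ for all $v$.

Let $N$ be the number of diodes. By \eqref{eq:diode}, they contribute at least
\[
18N+6\sum_v\bigl((-x_{v^+})_++(x_{v^-})_+\bigr).
\]
As $0\le4\lambda_v\le6$, it follows that $\hat c\ge R(x^*)+18N$. Equality holds exactly when $x_{v^\pm}=\pm y_v$ for all $v$ and every diode contributes $18$. This means that $0\le x_z\le y_o$ and that each private variable $x_h$ has its prescribed value. So the minimizers of $\hat c$ form a segment $S$ parametrized by $x_z\in[0,y_o]$.

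Since $\|y\|<\frac12$, the segment $S$ lies in the interior of $U$. Its points are local minimizers of the convex function $c$, and hence $\overline P\cap U=S$. The set $\overline P$ is convex and does not meet the boundary of $U$, so $\overline P=S$. On $S$ we have $x_{o^+}-x_0=y_o$.
\end{proof}

\subsection{Clamp Circuits}

Let $\sigma(t)=t_+-(t-1)_+$, which is the point of $[0,1]$ nearest to $t$.

\begin{definition}
A \emph{clamp circuit} has gates arranged in nonempty levels $0,\dots,L$. Level $0$ consists of a single gate $\mathrm{in}$, and one gate of level $L$ is called $\mathrm{out}$. Each gate $g$ of level $k\ge1$ carries an affine form $\ell_g$ in variables indexed by level $k-1$. Its coefficients, including the constant term, are integers whose absolute values add up to at most $16$.
\end{definition}

A sample can evaluate such a circuit with an error at each gate that does not grow with the depth.

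\begin{proposition}\label{prop:clamp}
For every clamp circuit there are samples $P(t)$, $t\in[0,1]$, and continuous functions $\xi_g\colon[0,1]\to\R$ with the following properties.
\begin{enumerate}
\item[(i)] One entry of $P(t)$ equals $3+3t$. The others are constants in $\{0,1,2,3\}$.
\item[(ii)] We have $|\xi_{\mathrm{in}}-t|\le\frac18$, and $|\xi_g-\sigma(\ell_g(\xi))|\le\frac18$ for all other gates.
\item[(iii)] The mean of $P(t)$ is unique if $\xi_{\mathrm{out}}(t)\le\frac14$. The means form a segment if $\xi_{\mathrm{out}}(t)\ge\frac34$.
\end{enumerate}
The sample $P(0)$ can be constructed in logarithmic space. If the levels have bounded size, then $n$ and $m$ are $\Theta(L+1)$.
\end{proposition}

\begin{proof}
For $0\le k\le L$, let $V_k$ consist of a reference node $h_k$ and two nodes $g',g''$ for each gate $g$ of level $k$. Let $V_{L+1}=\{o\}$. If $\ell_g=\beta+\sum_f\beta_f\xi_f$, put
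\[
\Lambda_g=\beta y_{h_{k-1}}+\sum_f\beta_f(y_{f'}-y_{f''}).
\]
The rows of $A_k$ indexed by $h_k$, $g'$ and $g''$ are the linear forms $y_{h_{k-1}}$, $\Lambda_g$ and $\Lambda_g-y_{h_{k-1}}$. The single row of $A_{L+1}$ is $2(y_{\mathrm{out}'}-y_{\mathrm{out}''})-y_{h_L}$.

If every level has at most $w$ gates, the absolute row sums of $A$ are at most $33+17(2w+1)$. We take $W=100w$ and $K=64W^2$, so that $\varepsilon\le1/500$. The input is $\theta_{\mathrm{in}'}=3t$ and $\theta_{\mathrm{in}''}=\theta_{h_0}=0$. Let $P(t)$ be the sample of Proposition~\ref{prop:sample}. This gives (i) and the bounds on $n$ and $m$. Listing the points requires only a fixed number of counters of polynomial size.

For a gate $g$ of level $k$, define
\[
\xi_g=(y_{g'}-y_{g''})/y_{h_k}.
\]
We show by induction on $k$ that $y_{h_k}>0$, that $\|y^k\|\le20y_{h_k}$, and that (ii) holds on level $k$.

Suppose this holds on level $k-1$, and put $H=y_{h_{k-1}}$. The values on that level satisfy $|\xi_f|\le\frac98$, so $|\ell_g(\xi)|\le18$. Lemma~\ref{lem:state}(ii) gives
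\[
\frac{Ky_{h_k}}H=1+e,\qquad
\frac{Ky_{g'}}H=(\ell_g(\xi)+e')_+,\qquad
\frac{Ky_{g''}}H=(\ell_g(\xi)-1+e'')_+,
\]
where $|e|,|e'|,|e''|\le20\varepsilon\le\eta:=\frac1{25}$. Hence $y_{h_k}>0$, and
\[
\frac{\|y^k\|}{y_{h_k}}\le\frac{18+\eta}{1-\eta}\le20,\qquad
|\xi_g-\sigma(\ell_g(\xi))|\le\frac{3\eta}{1-\eta}=\frac18 .
\]
On level $0$, the entries of $\frac23Ky^0$ at $h_0,\mathrm{in}',\mathrm{in}''$ lie within $\eta$ of $1,1+t,1$. The same estimates therefore start the induction.

The functions $\xi_g$ are continuous because the state is. Finally, $Ky_o/y_{h_L}=(2\xi_{\mathrm{out}}-1+e)_+$ with $|e|\le\eta$, which gives (iii).
\end{proof}

\section{Deciding Uniqueness}\label{sec:unique}

We apply Proposition~\ref{prop:clamp} first to Boolean circuits and then to an iterated tent map.

\subsection{P-Completeness}

We use the following standard fact \cite[Section 6.2]{GHR}. Evaluating a Boolean circuit on given input bits is $\PP$-complete under logarithmic-space reductions. This remains true if the circuit consists of AND and OR gates of fan-in two, arranged in levels so that each gate reads only from the previous level.

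\begin{theorem}\label{thm:P}
Deciding whether a rational sample has a unique tropical Fr\'echet mean is $\PP$-complete under logarithmic-space reductions. It is $\PP$-hard for samples $P\subset\{0,1,2,3\}^n$ with $\dim\overline P\le1$. Computing one exact mean of such a sample is also $\PP$-hard.
\end{theorem}

\begin{proof}
The radii $d_\nu$ are found by minimizing $\sum_\nu d_\nu^2$ subject to
\[
d_\nu\ge x_i-x_j-p^{(\nu)}_i+p^{(\nu)}_j\qquad\text{for all } i,j,\nu .
\]
A rational convex quadratic program can be solved exactly in polynomial time \cite{KTK}. The dimension of \eqref{eq:facets} is then found by linear programming. So the problem lies in $\PP$.

Given a Boolean circuit as above, place its input bits on level $1$ of a clamp circuit, as constant forms $0$ or $1$. Replace each AND gate by the form $4\xi_f+4\xi_g-6$, and each OR gate by $4\xi_f+4\xi_g-2$. Suppose that $\xi_f$ and $\xi_g$ lie within $\frac18$ of two bits. Then the form is at least $1$ if the gate evaluates to $1$ on these bits, and it is negative otherwise. By induction, every value $\xi_g(0)$ lies within $\frac18$ of the correct bit.

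Hence the mean of $P(0)$ is unique if and only if the circuit outputs $0$. By Proposition~\ref{prop:sample}(ii), this can also be decided by testing whether a fixed coordinate of any one mean vanishes.
\end{proof}

\subsection{Moving a Single Entry}

We say that \emph{uniqueness changes $N$ times} along a family of samples if there are parameters $t_0<\dots<t_N$ at which the mean is alternately unique and not unique.

\begin{theorem}\label{thm:changes}
\leavevmode
\begin{enumerate}
\item[(i)] For every $L\ge1$ there is a sample in $\{0,1,2,3\}^n$, with $n,m=\Theta(L)$, for which uniqueness changes $2^L$ times as one entry of one point increases from $3$ to $6$.
\item[(ii)] For any $m$ points of $\torus$, uniqueness changes at most $8\cdot16^{n+2m}$ times as one entry runs through $\R$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $1\le k\le L+1$, let level $k$ have two gates $f_k$ and $g_k$, with forms $4\tau_{k-1}-1$ and $3-4\tau_{k-1}$. Here $\tau_0=\xi_{\mathrm{in}}$ and $\tau_k=\xi_{f_k}+\xi_{g_k}-1$. The output gate is $f_{L+1}$. Proposition~\ref{prop:clamp} gives
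\[
|\tau_k-T(\tau_{k-1})|\le\tfrac14,\qquad\text{where}\quad T(\tau)=\sigma(4\tau-1)+\sigma(3-4\tau)-1 .
\]
Call a number \emph{low} if it is at most $\frac14$, and \emph{high} if it is at least $\frac34$. The function $T$ vanishes on low and on high numbers, and $T(\frac12)=1$.

We claim that $\tau_k$ is alternately low and high at $2^k+1$ increasing parameters. For $k=0$, take $t=0$ and $t=1$. At each of the parameters for $\tau_{k-1}$, the value of $\tau_k$ is low. Between two consecutive ones, the continuous function $\tau_{k-1}$ takes the value $\frac12$, and there $\tau_k$ is high. This proves the claim. Finally, $\xi_{\mathrm{out}}\le\frac18$ where $\tau_L$ is low, and $\xi_{\mathrm{out}}\ge\frac78$ where $\tau_L$ is high.

(ii) Let $t$ be the moving entry and put $N=n+2m$. In the variables $z=(x,u,l)\in\R^N$, minimize $\sum_\nu(u_\nu-l_\nu)^2$ subject to
\[
l_\nu\le x_i-p^{(\nu)}_i\le u_\nu\qquad\text{for all } i,\nu .
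\]
Modulo $\R\mathbf 1$, the optimal solutions correspond bijectively to the means. Each constraint is an upper bound on a difference $z_a-z_b$, and only two constraints involve $t$.

For a set $J$ of constraints, let $\Theta_J$ be the set of $t$ for which some optimal solution has exactly $J$ as its set of tight constraints. The optimality conditions with tight set $J$ are linear equations and inequalities in $t$, $z$ and the multipliers. So $\Theta_J$ is an interval.

The optimal set is bounded modulo $\R\mathbf 1$, and it is cut out of the feasible region by the equations $u_\nu-l_\nu=d_\nu$. If it has positive dimension, a vertex and a relative interior point have different tight sets. Thus the mean is unique if and only if $t$ lies in exactly one $\Theta_J$. The number of changes is therefore at most twice the number of nonempty sets $\Theta_J$.

Let $Q$ be the polyhedron defined by the constraints that do not involve $t$. It suffices to show that the points of $Q$ have at most $16^N$ different tight sets, since the two other constraints contribute a factor of at most $4$. View the tight set $J$ of a point of $Q$ as a graph on the $N$ variables. Choose a spanning forest of it, and let $\omega$ be the sum of the forms $z_a-z_b$ over this forest. The form $\omega$ is maximized on $Q$ exactly where the whole forest is tight, and there all of $J$ is tight. So $J$ is the set of constraints that are tight on the entire maximizing face, and $\omega$ determines $J$. The coefficient vector of $\omega$ is integral with $\ell_1$-norm at most $2N$. There are at most $2^N\binom{3N}{N}\le16^N$ such vectors.
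\end{proof}

\begin{corollary}
Let $n,m=\Theta(L)$ be as in Theorem~\ref{thm:changes}(i), and consider real samples of $m$ points in $\torus$.
\begin{enumerate}
\item[(i)] If uniqueness of the mean is determined by the signs of finitely many polynomials in the entries, then their degrees add up to $2^{\Omega(n)}$.
\item[(ii)] Suppose that a circuit with real constants, binary gates $+,-,\times$ and unary sign gates outputs $1$ when the mean is unique and $0$ otherwise. Then its depth is $\Omega(\sqrt n)$, whatever its size.
\end{enumerate}
\end{corollary}

\begin{proof}
Restrict to the family of Theorem~\ref{thm:changes}(i). A function of $t$ that is locally constant outside a set of $B$ points changes at most $2B$ times. So the restricted polynomials in (i) that are not identically zero have at least $2^{L-1}$ roots in total.

In (ii), a gate of depth at most $h$ computes a piecewise polynomial function of $t$ of degree at most $2^h$. Let $B_h$ be the largest number of breakpoints of such a gate, so that $B_0=0$. An arithmetic gate has only the breakpoints of its two inputs. A sign gate adds at most $2^h$ breakpoints in each piece of its input. Hence $B_{h+1}+1\le2^{h+1}(B_h+1)$, which gives $B_h\le2^{h(h+1)/2}$. The depth $h$ of the circuit therefore satisfies $h(h+1)/2\ge L-1$.
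\end{proof}

\begin{remark}
The squares are essential. For Fermat--Weber points, the program in the proof of Theorem~\ref{thm:changes}(ii) has the linear objective $\sum_\nu(u_\nu-l_\nu)$. Membership in $\Theta_J$ then depends on $t$ only through the solvability of a system of difference constraints, that is, through the signs of cycle weights. If the other entries are integers, each such weight is an integer plus $jt$, where $j\in\{0,\pm1,\pm2\}$. So uniqueness can change only at $t\in\frac12\mathbb Z$, and only a bounded number of times on $[3,6]$.
\end{remark}

\begin{remark}
Theorems~\ref{thm:P} and~\ref{thm:changes}(i) also hold for distance vectors of equidistant phylogenetic trees with a common topology and bounded entries, with $n$ replaced by the number of leaves. Attach one pair of sibling leaves to the root for each index $i\ne0$. Give these two leaves distance $p_i+1$, and give all other pairs of leaves distance $p_0+10$. This translates the sample and duplicates the index $0$. Keeping only one of the duplicates turns a mean into a mean of the original sample. Since all of those have the same value of $x_{o^+}-x_0$, the duplicates agree. So the two sets of means are affinely isomorphic.
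\end{remark}

\section{Number Fields of Tropical $q$-Fr\'echet Means}\label{sec:fields}

From now on $q\ge3$ is an integer. Irrational means appear already on the line.

\begin{example}\label{ex:root}
The $3$-Fr\'echet mean of $\{(0,2),(0,3),(0,5)\}\subset\torus[2]$ is the point $(0,t)$ with $3<t<5$ and $(t-2)^2+(t-3)^2=(5-t)^2$. Thus $t=2\sqrt3$.
\end{example}

\subsection{An Obstruction for Even Exponents}

The number in Example~\ref{ex:root} cannot occur for any even $q$, in any dimension.

\begin{proposition}\label{prop:obstruction}
Let $P$ be a rational sample, and let $\alpha$ be a coordinate of a vertex of the classical polytope $\overline P_q$. Then $\alpha$ is algebraic. If $q$ is even, then $\alpha$ is the only real root of its minimal polynomial.
\end{proposition}

\begin{proof}
The vector of radii $(d_\nu)$ is the only solution of a first-order formula over $\R$ with rational coefficients. By the Tarski--Seidenberg theorem, $F=\Q(d_1,\dots,d_m)$ is a number field. By \eqref{eq:facets}, it contains $\alpha$.

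Let $q$ be even. Consider the braid arrangement of $P$ from \cite[Section 5]{FLAMY}, which consists of the hyperplanes $x_i-x_j=p^{(\nu)}_i-p^{(\nu)}_j$. Choose a mean $x$ in a relatively open face $C$ of the smallest possible dimension. The affine hull $H$ of $C$ is rational, and on $C$ each distance $\dtr(\cdot,p^{(\nu)})$ is a rational affine form $\ell_\nu$.

The forms $\ell_\nu$ separate the points of $H$. Otherwise we could move $x$ along a line on which they are all constant. Since $\overline P_q$ is compact, we would reach a mean on the boundary of $C$, contrary to the choice of $x$. So $x$ is the only point of $H$ with $\ell_\nu(x)=d_\nu$ for all $\nu$, and its coordinates generate $F$.

As $q$ is even, the polynomial $\sum_\nu\ell_\nu^q$ is strictly convex on all of $H$. Hence $x$ is its only real critical point on $H$. The critical equations have rational coefficients, so every embedding $F\to\R$ fixes $x$. Thus $F$ has exactly one real embedding, and in particular it has odd degree. Then $[F:\Q(\alpha)]$ is odd, so every real embedding of $\Q(\alpha)$ extends to a real embedding of $F$. Hence $\Q(\alpha)$ has only one.
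\end{proof}

\subsection{Firm Configurations}

To prove that this is the only obstruction, we prescribe the mean and solve for the sample. Let $F\subset\R$ be a number field of degree $r+1\ge2$. Write
\[
F_\R=F\otimes_\Q\R=\R\times B,
\]
where the first factor belongs to the given embedding. The algebra $B$ is a product of copies of $\R$ and $\CC$, and it has real dimension $r$. We identify $B$ with $\{0\}\times B$, and a real number $a$ with $a\cdot1\in F_\R$. Then $F_\R=\R\cdot1\oplus B$, and $F$ is dense in $F_\R$.

\begin{definition}
Let $x\in F_\R^n$ and $Z=\{f\in F_\R^n\mid\sum_if_i=0\}$. A \emph{load} of $x$ is a vector
\[
(x_i-x_j+a)^{q-1}(e_i-e_j)\in Z,
\]
where $i\ne j$, $a\in\R$, and the first component of $x_i-x_j+a$ is positive. The configuration $x$ is \emph{firm} if every element of $Z$ is a nonnegative real combination of loads.
\end{definition}

A firm configuration has finitely many loads whose convex hull contains $0$ in its interior in $Z$. This property survives small changes of $x$ and of the numbers $a$. In particular, firmness is an open condition. Adding a real number to one entry $x_i$ does not change the set of loads.

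\begin{lemma}\label{lem:realize}
If $n\ge3$ and $x\in F^n$ is firm, then $x$, viewed as a point of $\torus$, is the unique tropical $q$-Fr\'echet mean of a rational sample.
\end{lemma}

\begin{proof}
Choose finitely many triples $(i,j,a)$, with $a$ rational, whose loads positively span $Z$. These loads satisfy a linear relation with strictly positive coefficients. They lie in the rational vector space $F^n$, so the space of relations is defined over $\Q$. We may therefore take the coefficients to be positive integers $w_{ija}$.

Now view $x$ as a real vector. For each triple, take $w_{ija}$ rational points $p$ with
\[
p_j-p_i=a,\qquad x_j-p_j<x_l-p_l<x_i-p_i\quad\text{for } l\ne i,j .
\]
There are infinitely many such points in $\torus$, because $x_i-x_j+a>0$ and $n\ge3$. So all chosen points can be distinct. For $y$ near $x$, this sample has
\[
c_q(y)=\sum w_{ija}\,(y_i-y_j+a)^q .
\]
The gradient vanishes at $x$ by the relation. The pairs $\{i,j\}$ form a connected graph on $\{1,\dots,n\}$ because the loads span $Z$. Hence the Hessian at $x$ is positive definite on $\torus$. So $x$ is a strict local minimizer of the convex function $c_q$, and thus its only minimizer.
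\end{proof}

It remains to construct firm configurations. We begin with a linear version of the problem. Call a finite set $X\subset B$ \emph{$\kappa$-rigid} if every map $g$ from $X$ to the real dual space $B^*$ that satisfies
\begin{equation}\label{eq:rigid}
\langle g(x)-g(x'),\,(x-x')^\kappa\rangle=0\qquad\text{for all } x,x'\in X
\end{equation}
is constant. Multiplying $X$ by a unit of $B$ preserves this property.

\begin{lemma}\label{lem:rigid}
For every even $\kappa\ge2$ and every unit $\beta\in B$, there is a $\kappa$-rigid set of $2r+1$ points that contains $0$ and $\beta$.
\end{lemma}

\begin{proof}
Normalize $g(0)=0$. Rigidity of a tuple $(0,x_1,\dots,x_{2r})$ then says that a matrix, whose entries are polynomials in the tuple, has full column rank. If this holds for one tuple in the complexification $B\otimes_\R\CC\cong\CC^r$, it holds for a generic tuple in $B$. In a generic tuple the points are distinct and $x_1$ is a unit, so we can multiply by $\beta/x_1$.

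In $\CC^r$, take the points $0$, $e_1,\dots,e_r$ and $-s_1,\dots,-s_r$, where $s_l=e_1+\dots+e_l$. Let $g$ satisfy \eqref{eq:rigid} with $g(0)=0$. Put $M_{ij}=\langle g(e_i),e_j\rangle$ and $g_l=g(-s_l)$.

The pairs $(e_i,0)$ give $M_{ii}=0$. Since $(e_i-e_j)^\kappa=e_i+e_j$, the pairs $(e_i,e_j)$ show that $M$ is symmetric. The pairs $(-s_l,0)$ give $\langle g_l,s_l\rangle=0$.

Put $\gamma=2^\kappa-1$. Then $(s_l+e_i)^\kappa$ equals $s_l+\gamma e_i$ for $i\le l$, and $s_l+e_i$ for $i>l$. So the pairs $(-s_l,e_i)$ give
\[
\langle g_l,e_i\rangle=\begin{cases}(Ms_l)_i/\gamma&\text{if } i\le l,\\ (Ms_l)_i&\text{if } i>l.\end{cases}
\]
Summing over $i\le l$ yields $s_l^\top Ms_l=0$. For $j<l$, the pair $(-s_l,-s_j)$ now gives
\[
0=\langle g_l-g_j,s_l-s_j\rangle
=\gamma^{-1}(s_l-s_j)^\top Ms_l-(s_l-s_j)^\top Ms_j
=-(1+\gamma^{-1})\,s_j^\top Ms_l .
\]
The vectors $s_l$ form a basis, so $M=0$, and then $g=0$.
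\end{proof}

The next lemma is where the parity of $q$ enters. For even $q$ we need to rotate $B$, which is possible when all of its factors are complex.

\begin{lemma}\label{lem:firm}
Let $\beta\in B$ be a unit.
\begin{enumerate}
\item[(i)] If $q$ is odd, there is a firm configuration of $2r+1$ points of $B$ that contains $0$ and $\beta$.
\item[(ii)] If $q$ is even and $B$ is a product of copies of $\CC$, there is such a configuration with at least $2r+1$ and at most $2qr+1$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $k=q-1$, and let $\kappa\ge2$ be the even one of $k$ and $k-1$. Let $X_0$ be the set from Lemma~\ref{lem:rigid}. In case (i), take $X=X_0$. In case (ii), take the union $X$ of the sets $\zeta X_0$ over all $\zeta\in\CC$ with $\zeta^q=1$.

A convex cone in $Z$ other than $Z$ itself lies in a half-space. The linear functionals on $Z$ are the maps $G\colon X\to F_\R^*$, taken modulo constant maps. For such a map, define the real polynomials
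\[
\varphi_{x,x'}(a)=\langle G(x)-G(x'),\,(x-x'+a)^k\rangle .
\]
Assume that $\varphi_{x,x'}(a)\ge0$ for all $x,x'\in X$ and all $a>0$. We must show that $G$ is constant.

Letting $a\to\infty$ gives $\langle G(x)-G(x'),1\rangle\ge0$, and exchanging $x$ and $x'$ gives equality. So it suffices to show that the restriction $g(x)=G(x)|_B$ is constant. We have
\begin{equation}\label{eq:taylor}
\begin{aligned}
\varphi_{x,x'}(0)&=\langle g(x)-g(x'),(x-x')^k\rangle,\\
\varphi'_{x,x'}(0)&=k\,\langle g(x)-g(x'),(x-x')^{k-1}\rangle,
\end{aligned}
\end{equation}
as well as $\varphi_{x,x'}(-a)=(-1)^q\varphi_{x',x}(a)$.

(i) If $q$ is odd, then $\varphi_{x,x'}$ is nonnegative for $a>0$ and nonpositive for $a<0$. Hence $\varphi_{x,x'}(0)=0$. This is \eqref{eq:rigid} with $\kappa=k$, so $g$ is constant.

(ii) If $q$ is even, then $\varphi_{x,x'}\ge0$ on all of $\R$. Put $S=\sum_{x\in X}\langle g(x),x^k\rangle$. The rotational symmetry of $X$ gives $\sum_{x'\in X}(x')^j=0$ for $1\le j\le k$. Therefore $\sum_{x'}(x-x')^k=|X|\,x^k$. Since $k$ is odd, we obtain
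\begin{equation}\label{eq:allpairs}
\sum_{x,x'\in X}\varphi_{x,x'}(0)=2|X|\,S .
\end{equation}
Now let $\zeta=-e^{2\pi i/q}$, which is a $q$-th root of unity. Reindexing the terms that contain $g(\zeta x)$ gives
\[
0\le\sum_{x\in X}\varphi_{x,\zeta x}(0)
=\sum_{x\in X}\bigl\langle g(x),\bigl((1-\zeta)^k+(1-\bar\zeta)^k\bigr)x^k\bigr\rangle
=2\operatorname{Re}\bigl((1-\zeta)^k\bigr)\,S .
\]
Here $1-\zeta=2\cos(\pi/q)\,e^{\pi i/q}$. So $(1-\zeta)^k$ has argument $\pi-\pi/q$, and its real part is negative because $q\ge4$. Thus $S\le0$.

By \eqref{eq:allpairs}, every nonnegative number $\varphi_{x,x'}(0)$ vanishes. Each $\varphi_{x,x'}$ then has a minimum at $0$, so $\varphi'_{x,x'}(0)=0$. By \eqref{eq:taylor}, this is \eqref{eq:rigid} with $\kappa=k-1$. Hence $g$ is constant on each rotated copy of $X_0$. All these copies contain $0$, so $g$ is constant.
\end{proof}

\subsection{The Classification}

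\begin{theorem}\label{thm:fields}
Let $q\ge3$ be an integer and $\alpha\in\R$. The following are equivalent.
\begin{enumerate}
\item[(i)] For some $n$, the number $\alpha$ is a coordinate of the unique tropical $q$-Fr\'echet mean of a rational sample in $\torus$.
\item[(ii)] The number $\alpha$ is a coordinate of a vertex of $\overline P_q$ for some rational sample $P$.
\item[(iii)] The number $\alpha$ is algebraic and, if $q$ is even, it is the only real root of its minimal polynomial.
\end{enumerate}
If these hold and $\alpha$ has degree $\delta\ge2$, then in (i) one can take $n=2\delta-1$ for odd $q$, and $n\le2q(\delta-1)+1$ for even $q$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) by Proposition~\ref{prop:obstruction}. Assume (iii). If $\alpha$ is rational, take $P=\{(0,\alpha)\}$.

Otherwise let $F=\Q(\alpha)$, so that $r=\delta-1$. If $q$ is even, then $B$ is a product of copies of $\CC$. Let $\hat\alpha=\alpha\otimes1\in F_\R$, and subtract from it the real scalar $\alpha$ to obtain $\beta=\hat\alpha-\alpha\cdot1\in B$. The components of $\beta$ are differences between $\alpha$ and its other conjugates, so $\beta$ is a unit.

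Lemma~\ref{lem:firm} gives a firm configuration $(0,\beta,x_3,\dots,x_n)$ with $n\ge3$ within the stated bounds. Replacing $\beta$ by $\hat\alpha$ does not change the loads. Since firmness is open, we can then move $x_3,\dots,x_n$ into the dense subset $F$. Lemma~\ref{lem:realize} yields a rational sample whose unique mean has $x_2-x_1=\alpha$.
\end{proof}

\begin{example}
The number $\sqrt2$ is a coordinate of a unique $q$-Fr\'echet mean of a rational sample for every odd $q\ge3$, and for no even $q$. The number $\sqrt[3]2$ occurs for every integer $q\ge3$. So does the only real root of $t^5-t-1$, whose Galois group is $S_5$. Hence for no integer $q\ge3$ can the means of all rational samples be expressed by radicals.
\end{example}

\section{Discussion}\label{sec:discussion}

We have bounded the possible improvements to the exact approach of \cite{FLAMY}. For $q=2$, uniqueness can be decided in polynomial time. It has no short description by polynomial sign conditions, and it has no efficient parallel algorithm unless $\PP=\mathsf{NC}$. For integers $q\ge3$, an exact method must be able to represent every real algebraic number with no other real conjugate, and for odd $q$ every real algebraic number.

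Our hard samples have many ties, and their segments of means are exponentially short in the depth of the circuit. The lower bounds therefore leave open the complexity of deciding uniqueness for random or randomly perturbed data. We also do not know whether Theorem~\ref{thm:P} holds for samples in $\{0,1\}^n$.

Theorem~\ref{thm:fields} realizes a number of degree $\delta$ in a dimension linear in $\delta$, but gives no bound on the size of the sample. It would be interesting to find the smallest possible dimension and sample size, and to obtain a classification for rational exponents that are not integers.

\end{document}
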